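\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}
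\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Limits to the Selection of Solutions in\\
Multi-parameter Total Variation Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We ask whether additional regularisation terms with small parameters can
  decide between several solutions of minimal total variation of a linear
  equation, where the operator is bounded and does not annihilate constants.
  Our main result gives a negative answer, in every space dimension, if the
  kernel is finite dimensional and contains a non-zero Lipschitz function.
  Then no regularisation method of any kind converges to a single minimising
  solution for all data that have a Lipschitz minimising solution.
  If the kernel is one-dimensional, every method that approaches the set of
  minimising solutions even has data for which this set is a segment
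  consisting entirely of cluster points. The same happens when a square hole
  is inpainted in an image of bounded variation.
  Hence the known description of the limits of multi-parameter Tikhonov
  regularisation cannot be sharpened in general.
  The smoothness threshold is exact: two parameters, chosen a--priori,
  do select a solution whenever the equation is solvable in $W^{s,1}$ for
  some $s>1$.
\end{abstract}

\section{Introduction}

Total variation regularisation of a linear equation $Fx=y$ with noisy data
$y^\delta$ amounts to minimising $\norm{Fx-y^\delta}^2+\alpha\TV(x)$.
The total variation is not strictly convex, and so the equation may have many
solutions of minimal total variation if $F$ has a kernel.
Accordingly, the convergence theorems for this method and its relatives only
state that subsequences of the regularised solutions approach some of them
(see~\cite{AcaVog94,HofKalPoeSch07} and the recent account~\cite{MelNeu26}).
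An obvious remedy is to add further terms with smaller parameters and to
minimise
\begin{equation}\label{eq:T}
  \mathcal{T}(x) := \norm{Fx-y^\delta}^2+\alpha_1\TV(x)
  +\sum_{k=2}^n\alpha_k\cR_k(x)\,,
\end{equation}
for instance with the squared $L^2$ norm as $\cR_2$.
One hopes that the total variation determines a set of solutions, from which
the remaining terms pick one element.

Parameters that vanish at different rates have been treated by
Grasmair~\cite{Gra11}. His convergence result~\cite[Theorem~3.3]{Gra11}
states that, if the normalised vectors $\alpha/\sum_k\alpha_k$ tend to
$\bar\alpha$, then the cluster points of the regularised solutions solve the
equation and have a value of $\sum_k\bar\alpha_k\cR_k$ not larger than that of
any solution in the joint domain of the terms.
In the situation above, $\cR_1=\TV$ and $\bar\alpha=(1,0,\dots,0)$,
so the additional terms leave no trace in this conclusion.
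Related results are available for a positive limiting ratio of two
parameters~\cite[Theorem~3.2]{ItoJinTak11} and for the elastic net with a
finite limiting ratio~\cite[Theorem~2.7]{JinLorSch09}.
For the elastic net, the $\ell^1$-minimising solution of least $\ell^2$ norm is
obtained in~\cite[Lemma~2.9]{JinLorSch09} by a second passage to the limit,
in the spirit of viscosity methods~\cite{Att96}.
In hierarchical minimisation such limits are merged into one, but under
growth conditions or error bounds that are tied to the choice of the
parameters (see for instance~\cite{Cab05,ShaKunMar21}).
This leaves open whether a better parameter choice, or an altogether
different method, could break the ties for all data.

In this paper we show that it cannot, for two classes of operators.
The first consists of all bounded operators that do not annihilate constants
and whose kernel is finite dimensional and contains a non-zero Lipschitz
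function. A periodic convolution that removes finitely many non-constant
Fourier modes is an example. We allow arbitrary methods, which may use the
noise level and need not be continuous, and we let them choose freely which
minimising solution to aim for.
Every method that approaches the set of minimising solutions whenever this
set contains a Lipschitz function has, for some such data, a whole segment of
cluster points.
If the kernel consists of Lipschitz functions and either the kernel or the
domain is one-dimensional, then the cluster points fill the entire set of
minimising solutions.
In particular, they include those with the \emph{largest} value of
$\cR_2$, and nothing can be added to the conclusion
of~\cite[Theorem~3.3]{Gra11}.
The second class, with infinite dimensional kernel, is given by the
inpainting of a square hole in an image of bounded variation.

Then we determine what is needed in order to remove the obstruction.
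If the operator does not annihilate constants, a single a--priori choice of two
parameters selects the minimising solution of least norm for all equations
that are solvable in some space $W^{s,1}$, $s>1$.
The borderline thus lies at exactly one derivative.
Moreover, the failure is not caused by the lack of strict convexity alone:
for the $\ell^1$ norm in place of the total variation, a selecting method
exists for every bounded operator on $\ell^2$.

The closest negative result known to us is the theorem of Lazar, Wulbert, and
Morris~\cite{LazWulMor69} that the metric projection onto a non-trivial finite
dimensional subspace of a non-atomic $L^1$ space has no continuous selection.
We borrow from the theory of $L^1$ approximation the use of Lyapunov's convexity
theorem. Discontinuity, however, is no obstacle to regularisation, which has
been invented for discontinuous mappings.
The relevant obstacle has been identified by Vinokurov~\cite{Vin71}:
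regularisable mappings belong to the first Baire class.
Our Lemma~\ref{le:diag} is a set-valued form of this principle.
The new step is the construction of solutions whose unique minimiser can be
moved to any prescribed position by an arbitrarily small change of the data,
in a way that can be repeated indefinitely.

\section{Preliminaries}

The following setting is used throughout, except in
Proposition~\ref{pr:l1}.

\begin{assumption}\label{ass:basic}
  The set $\Omega\subset\R^d$ is a bounded and connected Lipschitz domain,
  and $X=L^p(\Omega)$ with $1<p<\infty$ and $(d-1)p\le d$.
  The operator $F\colon X\to Y$ is linear and bounded with values in a
  Banach space $Y$, and $F1\neq0$.
\end{assumption}

For $d\le 2$ one may take $p=2$. We write $N:=\ker F$ and
$\TV(x):=\abs{Dx}(\Omega)$, which is $+\infty$ outside of
$\BV=\BV(\Omega)\subset X$.
For $x\in\BV$ we denote by $\nabla x$ the density of the absolutely continuous
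part of $Dx$ and by $D^sx$ the singular part.
All the facts about $\BV$ that we need can be found in~\cite{AmbFusPal00}.

\begin{lemma}\label{le:comp}
  If $\TV(u_l)$ and $\norm{Fu_l}$ are bounded, then a subsequence of
  $\{u_l\}_{l\in\N}$ converges in $L^1(\Omega)$ and weakly in $X$ to some $u$,
  and along this subsequence $\TV(u)\le\liminf_l\TV(u_l)$.
\end{lemma}

\begin{proof}
  Let $\bar u_l$ be the mean of $u_l$. By the Poincar\'e inequality,
  $u_l-\bar u_l$ is bounded in $X$. Since $F1\ne0$, the means are bounded as
  well. It remains to use the reflexivity of $X$, the compact embedding of $\BV$ into
  $L^1(\Omega)$, and the lower semi-continuity of $\TV$.
\end{proof}

For $y\in F(\BV)$ we define
\[
  m(y):=\min\{\TV(x):Fx=y\}\,,\qquad
  \cM(y):=\{x\in X: Fx=y,\ \TV(x)=m(y)\}\;.
\]
By Lemma~\ref{le:comp}, the set $\cM(y)$ of \emph{minimising solutions} is
non-empty, convex, weakly compact in $X$, and compact in $L^1(\Omega)$.

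\begin{definition}\label{de:method}
  A \emph{method} is a family $\Gamma$ of arbitrary mappings
  $\Gamma_\delta\colon Y\to X$, $\delta>0$.
  It is \emph{consistent} on a set $\cX\subset\BV$, if
  \[
    \lim_{\delta\to0}\ \sup_{\norm{y^\delta-y}\le\delta}
    \dist_{L^1}\bigl(\Gamma_\delta(y^\delta),\cM(y)\bigr)=0
  \]
  for every $y\in F(\BV)$ with $\cM(y)\cap\cX\neq\emptyset$.
  It is \emph{selective} on $\cX$, if for each such $y$ the same holds with
  $\cM(y)$ replaced by one of its elements.
  By $\cC_\Gamma(y)$ we denote the set of cluster points in $L^1(\Omega)$ of
  $\Gamma_\delta(y)$ as $\delta\to0$.
\end{definition}

For the data $y$ in this definition, consistency implies that
$\cC_\Gamma(y)\subset\cM(y)$, and selectivity implies that $\cC_\Gamma(y)$ is
a single point. Tikhonov regularisation with any a--priori or a--posteriori
parameter choice is a method in this sense.
In our setting, the convergence theorem of~\cite{Gra11} takes the
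following form.

\begin{lemma}\label{le:tik}
  Let $\cR_2,\dots,\cR_n\colon X\to[0,+\infty]$ be weakly lower
  semi-continuous, and assume that the set $\mathcal{D}$ of all $x\in\BV$ at
  which they are all finite is non-empty.
  Let $\alpha_k=\alpha_k(\delta)>0$ satisfy
  \begin{equation}\label{eq:choice}
    \alpha_1\to0\,,\qquad \frac{\delta^2}{\alpha_1}\to0\,,\qquad
    \frac{\alpha_k}{\alpha_1}\to0\quad(k\ge2)\qquad\text{as }\delta\to0\;.
  \end{equation}
  Then every choice of minimisers $\Gamma_\delta(y^\delta)$ of~\eqref{eq:T}
  defines a method that is consistent on $\mathcal{D}$.
\end{lemma}

\begin{proof}
  Minimisers exist by Lemma~\ref{le:comp}.
  For $\tilde x\in\cM(y)\cap\mathcal{D}$ and $\norm{y^\delta-y}\le\delta$,
  every minimiser $x_\delta$ satisfies
  \[
    \norm{Fx_\delta-y^\delta}^2+\alpha_1\TV(x_\delta)
    \le\delta^2+\alpha_1m(y)+\sum_{k\ge2}\alpha_k\cR_k(\tilde x)\;.
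  \]
  Thus $Fx_\delta\to y$ and $\limsup_{\delta\to0}\TV(x_\delta)\le m(y)$.
  By Lemma~\ref{le:comp}, every sequence of such minimisers with
  $\delta\to0$ has a subsequence converging in $L^1(\Omega)$ to an element of
  $\cM(y)$.
\end{proof}

Both of our negative results rest on the next lemma.

\begin{lemma}\label{le:diag}
  Let $\Gamma$ be consistent on $\cX$, and let $B\subset N$ be non-empty and
  compact.
  Assume that we have a construction that starts from some $x_1\in\BV$ and,
  once $x_1,\dots,x_j$ are given, yields for every $q\in B$ and
  $\varepsilon>0$ an element $x_{j+1}\in\BV$ with
  \begin{equation}\label{eq:step}
    \norm{x_{j+1}-x_j}_p\le\varepsilon\,,\qquad
    \cM(Fx_{j+1})=\{x_{j+1}+q\}\subset\cX\;.
  \end{equation}
  Then $q$ and $\varepsilon$ can be chosen in each step such that
  $\{x_j\}_{j\in\N}$ converges in $X$ to some $x$ with
  $x+B\subset\cC_\Gamma(Fx)$.
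\end{lemma}

\begin{proof}
  Let $\{q_j\}_{j\ge2}\subset B$ be a sequence having every element of $B$ as
  a cluster point, and let $\delta_1:=1$.
  Given $x_1,\dots,x_j$ and $\delta_1,\dots,\delta_j$, we construct $x_{j+1}$
  with
  \[
    q=q_{j+1}\qquad\text{and}\qquad
    \varepsilon=\frac{2^{-j}\min_{i\le j}\delta_i}{1+\norm{F}}\;.
  \]
  By consistency at $Fx_{j+1}$, there exists $0<\delta_{j+1}\le1/(j+1)$ such that
  \begin{equation}\label{eq:commit}
    \norm{\Gamma_{\delta_{j+1}}(\tilde y)-x_{j+1}-q_{j+1}}_1\le\frac1{j+1}
    \qquad\text{whenever }\norm{\tilde y-Fx_{j+1}}\le\delta_{j+1}\;.
  \end{equation}
  The sequence obtained in this way has a limit $x\in X$, and
  $\norm{x-x_j}_p\le\delta_j/(1+\norm{F})$ for all $j$.
  Hence \eqref{eq:commit} applies to $\tilde y=Fx$ in every step, which gives
  $\norm{\Gamma_{\delta_j}(Fx)-x-q_j}_1\to0$.
\end{proof}

\begin{remark}
  The proof works for every norm that is continuous on $X$ in place of the
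  $L^1$ norm, for instance for $\sum_k2^{-k}\abs{\langle x,e_k\rangle}$ with
  $\{e_k\}_{k\in\N}$ dense in the unit ball of $X^*$.
  The results below therefore also exclude selection in the sense of weak
  convergence.
\end{remark}

\section{Divergence}

In this section we construct the sequences required in Lemma~\ref{le:diag}.
For finite dimensional kernels, the small changes of the data are produced by fast
oscillations of the gradient. For inpainting, they are produced by thin
layers around the hole.

\subsection{Finite Dimensional Kernels}

For $\zeta\in W^{1,1}(\Omega)$ we consider the linear space
\[
  \cX_\zeta:=\{g\circ\zeta: g\colon\R\to\R\text{ is Lipschitz}\}
  \subset W^{1,1}(\Omega)\;.
\]
We will use that $\nabla\zeta=0$ almost everywhere on the preimage of every
Lebesgue null set, and that $\nabla(g\circ\zeta)=g'(\zeta)\nabla\zeta$ almost
everywhere, the product being zero where $\nabla\zeta=0$
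(see~\cite[Proposition~3.92 and Theorem~3.99]{AmbFusPal00}).
In addition, we need the following consequence of Lyapunov's convexity
theorem~\cite{Lya40}: if finitely many functions are integrable on a Borel set
$E\subset\R$, then $E$ can be split into three Borel sets such that each
function has the same integral over all three.

\begin{theorem}\label{th:main}
  Let Assumption~\ref{ass:basic} be satisfied, let $N$ be finite dimensional,
  and let $\zeta\in W^{1,1}(\Omega)$ be such that
  $V:=N\cap\cX_\zeta\neq\{0\}$.
  For every method $\Gamma$ that is consistent on $\cX_\zeta$ there exist
  $x\in\cX_\zeta$ and a compact convex neighbourhood $B$ of zero in $V$ such
  that, with $y:=Fx$,
  \[
    \cM(y)\cap(x+V)=x+B\subset\cC_\Gamma(y)\;.
  \]
  If $V=N$, then $\cC_\Gamma(y)=\cM(y)$.
\end{theorem}

\begin{proof}
  \emph{Step 1: Notation.}
  Let $\Omega':=\{\nabla\zeta\neq0\}$, and let
  $\nu:=\nabla\zeta/\abs{\nabla\zeta}$ on $\Omega'$ and $\nu:=0$ elsewhere.
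  For $h\in L^1(\Omega)$ the signed measure
  $A\mapsto\int_{\Omega'\cap\zeta^{-1}(A)}h$ on $\R$ is absolutely continuous.
  We denote its density by $h^\sharp\in L^1(\R)$, and by $\mu$ the measure with
  density $\abs{\nabla\zeta}^\sharp$.
  Starting from a basis of $V$, we choose bounded Borel functions $\gamma_v$ on
  $\R$, depending linearly on $v\in V$, with
  $\nabla v=\gamma_v(\zeta)\nabla\zeta$. Then
  \begin{equation}\label{eq:TV1d}
    \TV(g\circ\zeta+v)=\int_\R\abs{g'+\gamma_v}\,d\mu
    \qquad\text{for Lipschitz $g$ and }v\in V\;.
  \end{equation}
  Let $v_1,\dots,v_r$ be a basis of $N_0:=N\cap\BV$, let
  $\omega:=1+\sum_i\abs{\nabla v_i}$, and let $\mathcal{L}$ be the finite set
  of the functions
  \[
    1\,,\qquad(\nu\cdot\nabla v_i)^\sharp\,,\qquad
    (\nabla v_i\cdot\nabla v_k/\omega)^\sharp\,,\qquad 1\le i,k\le r\;.
  \]

  We will construct partitions $\R=P_j\cup Q_j\cup E_j$ into Borel sets such
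  that, with $\theta_j:=\chi_{P_j}-\chi_{Q_j}$,
  \begin{equation}\label{eq:bal}
    \int_J\theta_jf=0\,,\qquad\int_{J\cap E_j}f=3^{-j}\int_Jf
  \end{equation}
  for all $f\in\mathcal{L}$ and all $J=[k,k+1)$, $k\in\Z$.
  This has two consequences. First, the field
  $\phi_j:=\theta_j(\zeta)\nu$ satisfies
  \begin{equation}\label{eq:orth}
    \int_\Omega\phi_j\cdot\nabla v=0\quad(v\in N_0)\,,
    \qquad\text{in particular}\qquad
    \int_\R\theta_j\gamma_v\,d\mu=0\quad(v\in V)\;.
  \end{equation}
  Second, for $A=E_j$ and for $A=P_1$,
  \begin{equation}\label{eq:rigid}
    v\in N_0\,,\quad D^sv=0\,,\quad
    \nabla v=0\text{ a.e.\ on }(\Omega\setminus\Omega')\cup\zeta^{-1}(A)
    \quad\Longrightarrow\quad v=0\;.
  \end{equation}
  Indeed, $(\abs{\nabla v}^2/\omega)^\sharp$ is a linear combination of
  elements of $\mathcal{L}$. By~\eqref{eq:bal}, the integral of
  $\abs{\nabla v}^2/\omega$ over $\Omega'\cap\zeta^{-1}(A)$ is thus a positive
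  multiple of its integral over $\Omega'$.
  Hence $Dv=0$, and $v$ is a constant in $N$, which is zero as $F1\neq0$.

  \emph{Step 2: The set $B$.}
  Applying Lyapunov's theorem to $\mathcal{L}$ on each interval $J$, we obtain
  $P_1$, $Q_1$, $E_1$ satisfying~\eqref{eq:bal}. Let
  \[
    B:=\{v\in V:1+\theta_1\gamma_v\ge0\ \ \mu\text{-a.e.}\}\;.
  \]
  This is a closed convex neighbourhood of zero in $V$.
  For $v\in B$, equation~\eqref{eq:orth} gives
  \[
    \int_{P_1\cup Q_1}\abs{\gamma_v}\,d\mu
    \le\mu(\R)+\int_\R(1+\theta_1\gamma_v)\,d\mu=2\mu(\R)\;.
  \]
  By~\eqref{eq:rigid}, the left hand side is a norm on $V$.
  Therefore $B$ is compact, and there exists $c\ge1$ with
  $\abs{\gamma_v}\le c$ on $\R$ for all $v\in B$.

  \emph{Step 3: The construction.}
  Along with the partitions, we construct $q_j\in B$ and Borel functions $w_j$
  with $\abs{w_j}\le5c$ such that
  \begin{equation}\label{eq:inv}
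    w_j=-\gamma_{q_j}\text{ on }E_j\,,\qquad
    \theta_j(w_j+\gamma_v)\ge0\ \ \mu\text{-a.e.\ for all }v\in B\;.
  \end{equation}
  We then set $g_j(t):=\int_0^tw_j$ and $x_j:=g_j\circ\zeta$.
  For $j=1$ we take $w_1:=\theta_1$ and $q_1:=0$.

  Assume that the $j$-th stage is complete, and let $q\in B$ and $l\in\N$ be
  given. On $E_j$ we define
  \[
    h:=3w_j+\gamma_q\,,\qquad a:=c+\max\{h,0\}\,,\qquad b:=c+\max\{-h,0\}\;.
  \]
  Then $c\le a,b\le5c$ and $a-b-\gamma_q=3w_j$.
  For every interval $I=[k/l,(k+1)/l)$, $k\in\Z$, we split $E_j\cap I$ into
  three sets with equal integrals of $a$, $b$, $\gamma_q$, and of all the
  functions in $\mathcal{L}$. Taking the union over $I$, we obtain a partition
  $E_j=P'\cup Q'\cup E_{j+1}$.
  Let $P_{j+1}:=P_j\cup P'$, $Q_{j+1}:=Q_j\cup Q'$, $q_{j+1}:=q$, and
  \[
    w_{j+1}:=
    \begin{cases}
      w_j&\text{on }P_j\cup Q_j\,,\\
      a&\text{on }P'\,,\\
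      -b&\text{on }Q'\,,\\
      -\gamma_q&\text{on }E_{j+1}\;.
    \end{cases}
  \]
  Then~\eqref{eq:bal} holds for $j+1$, and so does~\eqref{eq:inv}, because
  $a,b\ge c$. Moreover, for each of the intervals $I$,
  \[
    \int_{E_j\cap I}w_{j+1}=\frac13\int_{E_j\cap I}(a-b-\gamma_q)
    =\int_{E_j\cap I}w_j\;.
  \]
  Thus $g_{j+1}$ and $g_j$ agree at all multiples of $1/l$.
  As $\abs{w_{j+1}-w_j}\le6c$, it follows that
  $\norm{x_{j+1}-x_j}_\infty\le6c/l$, which can be made arbitrarily small.

  \emph{Step 4: Uniqueness at each stage.}
  The solutions of $Fu=Fx_j$ with finite total variation are the functions
  $x_j+v$, $v\in N_0$. Since $\abs{\phi_j}\le1$, we obtain from~\eqref{eq:orth}
  that
  \begin{equation}\label{eq:calib}
    \TV(x_j+v)=\int_\Omega\abs{\nabla x_j+\nabla v}+\abs{D^sv}(\Omega)
    \ge\int_\Omega\phi_j\cdot\nabla x_j=\int_\R\theta_jw_j\,d\mu\;.
  \end{equation}
  By~\eqref{eq:inv} we have
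  $\abs{w_j+\gamma_{q_j}}=\theta_j(w_j+\gamma_{q_j})$ $\mu$-almost everywhere.
  Thus \eqref{eq:TV1d} and~\eqref{eq:orth} show that equality holds
  in~\eqref{eq:calib} for $v=q_j$.
  If equality holds for some $v\in N_0$, then $D^sv=0$, and
  $\nabla v=-\nabla x_j$ almost everywhere on
  $\{\phi_j=0\}=(\Omega\setminus\Omega')\cup\zeta^{-1}(E_j)$.
  Applying~\eqref{eq:rigid} to $v-q_j$, we conclude that $v=q_j$.
  Hence $\cM(Fx_j)=\{x_j+q_j\}\subset\cX_\zeta$.

  \emph{Step 5: The limit.}
  Steps~3 and~4 establish~\eqref{eq:step}.
  Lemma~\ref{le:diag} therefore yields a run of the construction with
  $x_j\to x$ and $x+B\subset\cC_\Gamma(y)$, where $y=Fx$.
  The sets $E_j$ decrease, and by~\eqref{eq:bal} with $f=1$ their intersection is
  a null set. Outside of it, $w_j$ and $\theta_j$ are eventually constant
  in $j$, with limits $w$ and $\theta$, and $\abs{\theta}=1$.
  By dominated convergence, $x=g\circ\zeta$ with $g(t)=\int_0^tw$,
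  and~\eqref{eq:orth} holds for $\theta$ and $\phi:=\theta(\zeta)\nu$.
  As in~\eqref{eq:calib}, it follows that
  \[
    \TV(x+v)\ge\int_\R\theta w\,d\mu\qquad\text{for all }v\in N_0\;.
  \]
  For $v\in V$, equality holds if and only if $\theta(w+\gamma_v)\ge0$
  $\mu$-almost everywhere. This is the case for $v\in B$ by~\eqref{eq:inv}.
  Conversely, it implies that $v\in B$, because $w=\theta=\theta_1$ on
  $P_1\cup Q_1$. Hence $\cM(y)\cap(x+V)=x+B$.
  In particular $x\in\cM(y)\cap\cX_\zeta$, and consistency gives
  $\cC_\Gamma(y)\subset\cM(y)$, from which the last assertion follows.
\end{proof}

\begin{corollary}\label{co:main}
  Let Assumption~\ref{ass:basic} be satisfied, and let $N$ be finite
  dimensional.
  \begin{enumerate}
  \item If $N$ contains a non-zero Lipschitz function, then no method is
    selective on $W^{1,\infty}(\Omega)$.
  \item Assume that $N\neq\{0\}$ consists of Lipschitz functions and that
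    $\dim N=1$ or $d=1$. Then every method $\Gamma$ that is consistent on
    $W^{1,\infty}(\Omega)$ admits data $y\in F(W^{1,\infty}(\Omega))$ with
    \[
      \cC_\Gamma(y)=\cM(y)\qquad\text{and}\qquad\dim\cM(y)=\dim N\;.
    \]
    This applies to the minimisers of~\eqref{eq:T} for every parameter choice
    satisfying~\eqref{eq:choice} and all weakly lower semi-continuous terms
    $\cR_k\ge0$ that are finite on Lipschitz functions.
  \end{enumerate}
\end{corollary}

\begin{proof}
  We apply Theorem~\ref{th:main} with a non-zero Lipschitz function
  $\zeta\in N$ or, if $d=1$, with $\zeta(\xi)=\xi$.
  Then $\cX_\zeta\subset W^{1,\infty}(\Omega)$ and $V\ne\{0\}$, and $V=N$ in the
  second case. The statement on~\eqref{eq:T} follows from Lemma~\ref{le:tik}.
\end{proof}

\begin{remark}
  The set $B$ and the constant $c$ in the proof do not depend on the method.
  For Lipschitz $\zeta$, all the minimising solutions $x_j+q_j$ and $x$
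  thus lie in a fixed bounded subset of $W^{1,\infty}(\Omega)$.
  An a--priori bound that confines the solutions to this uniformly precompact set
  does not help. Neither does it help if $F$ has closed range.
\end{remark}

\begin{remark}
  In~\cite{Gra11} every regularisation term has to be coercive. The total
  variation has this property on the space $X_0\subset X$ of functions with mean
  zero. Corollary~\ref{co:main} holds for bounded operators
  $F_0\colon X_0\to Y$ as well. To see this, one applies it to
  $Fx:=(F_0(x-\bar x),\bar x)\in Y\times\R$, which has the same kernel, and to
  the method $(y,t)\mapsto\Gamma_\delta(y)+t$.
  With $\cR_2(x)=\norm{x}_p^p$ and the weak topology, we are then within the
  assumptions of~\cite[Theorem~3.3]{Gra11}. In the second case of the corollary,
  every limit permitted by that theorem occurs.
\end{remark}

\subsection{Inpainting}

Now let $\Omega=(-2,2)^2$, let $H=(-1,1)^2$ be the hole, and assume that
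\begin{equation}\label{eq:hole}
  N=\{v\in X:v=0\text{ a.e.\ in }\Omega\setminus H\}\;.
\end{equation}
The standard example is the restriction $Fx=x|_{\Omega\setminus H}$.
It is well known that total variation inpainting, and likewise the least
gradient problem, can have several solutions
(see~\cite{ChaShe02,MazRosSeg14}). We first compute them for boundary values
of saddle type. By $\Sigma_+$ we denote the union of the vertical sides of
$H$, and by $\Sigma_-$ that of the horizontal sides.

\begin{lemma}\label{le:square}
  Let~\eqref{eq:hole} hold, let $x\in\BV$ be bounded and vanish in $H$, and let $f$
  be its trace on $\partial H$ from the outside. If
  $t_-:=\esssup_{\Sigma_-}f\le t_+:=\essinf_{\Sigma_+}f$, then
  \[
    \cM(Fx)=\{x+t\chi_H:t_-\le t\le t_+\}\;.
  \]
\end{lemma}

\begin{proof}
  We have to minimise $\abs{Du}(H)+\int_{\partial H}\abs{f-u}$ over
  $u\in\BV(H)$. The union $\Delta$ of the diagonals divides $H$ into four open
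  triangles $T$. Let $\phi_T:=(\sign\xi_1,0)$ on the left and the right
  triangle, and $\phi_T:=(0,-\sign\xi_2)$ on the other two.
  The outer normal component of this field equals $\pm1$ on $\Sigma_\pm$.
  Across $\Delta$ its normal component is continuous and has modulus
  $1/\sqrt2$. The Gauss--Green formula on the four triangles therefore gives
  \begin{equation}\label{eq:trace}
    \int_{\Sigma_+}u-\int_{\Sigma_-}u
    \le\sum_T\phi_T\cdot Du(T)+\frac1{\sqrt2}\abs{Du}(\Delta)
    \le\abs{Du}(H)\;.
  \end{equation}
  Assume that both inequalities are equalities. Then $u$ does not jump across $\Delta$,
  and $Du=\phi_T\abs{Du}$ in each $T$.
  Thus, in each triangle, $u$ is a function of
  $\max\{\abs{\xi_1},\abs{\xi_2}\}$, which is non-decreasing in the left and the
  right triangle and non-increasing in the other two.
  As there is no jump across $\Delta$, the four functions coincide,
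  and $u$ is constant.

  From~\eqref{eq:trace} we obtain
  \[
    \abs{Du}(H)+\int_{\partial H}\abs{f-u}\ge\int_{\Sigma_+}f-\int_{\Sigma_-}f\;.
  \]
  Equality holds if and only if $u$ is a constant $t$ with $t\le f$ almost everywhere on
  $\Sigma_+$ and $t\ge f$ almost everywhere on $\Sigma_-$.
\end{proof}

\begin{theorem}\label{th:inpaint}
  Let Assumption~\ref{ass:basic} and~\eqref{eq:hole} be satisfied, and let
  $\cX$ be the set of all functions in $\BV$ with values in $[0,1]$.
  For every method $\Gamma$ that is consistent on $\cX$ there exists
  $x\in\cX$, vanishing in $H$, such that
  \[
    \cC_\Gamma(Fx)=\cM(Fx)=\{x+t\chi_H:0\le t\le1\}\;.
  \]
  In particular, no method is selective on $\cX$.
\end{theorem}

\begin{proof}
  Let $B:=\{t\chi_H:0\le t\le1\}$ and $I_j:=(0,2^{-j})$.
  We construct functions $x_j\in\cX$ that vanish in $H$ and whose outer trace
  equals $1$ on $\Sigma_+$ and $0$ on $\Sigma_-$, except possibly on
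  $\{1\}\times I_j$ and $I_j\times\{1\}$.
  We start with the characteristic function $x_1$ of
  $\{1<\abs{\xi_1}<2,\ \abs{\xi_2}<1\}$.
  Given $x_j$, $t\in[0,1]$, and $0<\eta\le2^{-j}$, let $L:=(1,1+\eta)$ and
  \[
    x_{j+1}:=
    \begin{cases}
      t&\text{on }(L\times I_{j+1})\cup(I_{j+1}\times L)\,,\\
      1&\text{on }L\times(I_j\setminus I_{j+1})\,,\\
      0&\text{on }(I_j\setminus I_{j+1})\times L\,,\\
      x_j&\text{elsewhere}\;.
    \end{cases}
  \]
  The trace of $x_{j+1}$ has the required form, with $t_-=t_+=t$.
  By Lemma~\ref{le:square}, $\cM(Fx_{j+1})=\{x_{j+1}+t\chi_H\}\subset\cX$.
  Moreover $\norm{x_{j+1}-x_j}_p^p\le\eta$.
  Thus Lemma~\ref{le:diag} yields a run of the construction with $x_j\to x$ and
  $x+B\subset\cC_\Gamma(Fx)$.

  In the $j$-th step, a function with values in $[0,1]$ is replaced by constants
  in $[0,1]$ on four rectangles of perimeter at most $3\cdot2^{-j}$ each.
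  Hence $\TV(x_{j+1})\le\TV(x_j)+12\cdot2^{-j}$, and $x\in\cX$.
  For every $j$, the limit $x$ agrees with $x_j$ outside of
  $(1,2)\times I_j$ and $I_j\times(1,2)$.
  Its outer trace is therefore $1$ almost everywhere on $\Sigma_+$ and $0$ almost everywhere on
  $\Sigma_-$. Now Lemma~\ref{le:square} shows that $\cM(Fx)=x+B$, and consistency
  implies that $\cC_\Gamma(Fx)\subset x+B$.
\end{proof}

\section{Convergence}

Both constructions use perturbations that are arbitrarily small in the data
while their total variation is not. We now show that two parameters suffice
for selection, as soon as compactness excludes such perturbations.
The estimate in the proof is the usual one of hierarchical minimisation
(cf.~\cite{Att96,Cab05}). What matters here is that one parameter choice
serves a whole class of solutions.
We denote by $x^\dagger(y)$ the unique element of $\cM(y)$ of least $L^p$ norm.

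\begin{theorem}\label{th:pos}
  Let Assumption~\ref{ass:basic} be satisfied, and let $\cX$ be a countable
  union of sets that are precompact in the norm of $\BV$.
  Then there exists a function $\varepsilon(\delta)>0$, tending to zero as
  $\delta\to0$, such that the minimisers $x_\delta$ of
  \[
    \norm{Fx-y^\delta}^2+\delta\TV(x)+\delta\varepsilon(\delta)\norm{x}_p^p
  \]
  converge to $x^\dagger(y)$ in $X$ whenever $y\in F(\cX)$ and
  $\norm{y^\delta-y}\le\delta\to0$.
  In particular, this holds for $\cX=\bigcup_{s>1}W^{s,1}(\Omega)$.
\end{theorem}

\begin{proof}
  For $x\in\BV$ and $\delta>0$ let
  \[
    e(x,\delta):=\inf_{v\in N}\TV(x+v)
    -\inf_{v\in X}\Bigl(\TV(x+v)+\frac{\norm{Fv}^2}{2\delta}\Bigr)\ge0\;.
  \]
  The first infimum equals $m(Fx)$. Applying Lemma~\ref{le:comp} to almost
  minimisers for the second one, we see that $e(x,\delta)\to0$ as $\delta\to0$.
  In addition, $\abs{e(x,\delta)-e(\tilde x,\delta)}\le2\TV(x-\tilde x)$.
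  Writing $\cX=\bigcup_lK_l$ with precompact sets $K_l$, we conclude that
  $e_l(\delta):=\sup_{x\in K_l}e(x,\delta)\to0$ for every $l$.
  Choose a strictly decreasing null sequence $\{\delta_l\}_{l\in\N}$ with
  $\delta+\max_{i\le l}e_i(\delta)\le l^{-2}$ for $\delta\le\delta_l$.
  Let $\varepsilon:=1/l$ on $(\delta_{l+1},\delta_l]$, and $\varepsilon:=1$ for $\delta>\delta_1$.
  Then $(\delta+e_l(\delta))/\varepsilon(\delta)\to0$ for every $l$.

  Now let $y\in F(K_l)$ and $x^\dagger:=x^\dagger(y)$.
  Using first the definition of $e_l$ and at last the minimality of $x_\delta$, we obtain
  \[
    \begin{aligned}
      \delta\bigl(m(y)-e_l(\delta)\bigr)
      &\le\delta\TV(x_\delta)+\tfrac12\norm{Fx_\delta-y}^2\\
      &\le\delta\TV(x_\delta)+\norm{Fx_\delta-y^\delta}^2+\delta^2\\
      &\le2\delta^2+\delta m(y)
      +\delta\varepsilon(\delta)\bigl(\norm{x^\dagger}_p^p-\norm{x_\delta}_p^p\bigr)\;.
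    \end{aligned}
  \]
  Hence $\limsup_{\delta\to0}\norm{x_\delta}_p\le\norm{x^\dagger}_p$.
  By Lemma~\ref{le:tik}, all weak cluster points of $x_\delta$ lie in $\cM(y)$,
  and so they equal $x^\dagger$. The uniform convexity of $X$ turns this into
  strong convergence.
  The last assertion follows from the compactness of the embeddings
  $W^{1+1/k,1}(\Omega)\subset W^{1,1}(\Omega)$, $k\ge2$.
\end{proof}

\begin{remark}
  The theorem applies to every single $x\in\BV$. Thus, for each $y\in F(\BV)$
  some parameter choice leads to $x^\dagger(y)$.
  By Corollary~\ref{co:main} and Theorem~\ref{th:inpaint}, it can nevertheless
  be impossible to find one from the noisy data and the noise level.
  The theorem also applies to all $y\in F(\BV)$ at once if $F$ has finite rank,
  as $F(\BV)$ is then the image of a finite dimensional subspace of $\BV$.
  This shows that the assumption $\dim N<\infty$ in Theorem~\ref{th:main}
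  cannot simply be dropped, and that the obstruction is invisible for any fixed
  finite number of measurements.
\end{remark}

Finally, we show that the $\ell^1$ norm behaves differently from the total
variation, although it is not strictly convex either.

\begin{proposition}\label{pr:l1}
  Let $F\colon\ell^2\to Y$ be linear and bounded. For $y\in F(\ell^1)$ let
  $x^\dagger(y)$ be the element of least $\ell^2$ norm among the solutions of
  $Fx=y$ with least $\ell^1$ norm.
  Then there exist mappings $\Gamma_\delta\colon Y\to\ell^2$ such that
  $\Gamma_\delta(y^\delta)\to x^\dagger(y)$ in $\ell^2$ whenever
  $y\in F(\ell^1)$ and $\norm{y^\delta-y}\le\delta\to0$.
\end{proposition}

\begin{proof}
  For $k\in\N$ let $Z_k$ be the set of all $x$ with $\norm{x}_1\le k$ and
  $\norm{x+v}_1\ge\norm{x}_1$ for every $v\in\ell^1\cap\ker F$.
  If $x^{(l)}\in Z_k$ converges to $x$ componentwise, then $\norm{x}_1\le k$, and
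  dominated convergence with the majorant $\abs{v_i}$ gives
  \[
    0\le\sum_i\bigl(\abs{x_i^{(l)}+v_i}-\abs{x_i^{(l)}}\bigr)
    \to\norm{x+v}_1-\norm{x}_1\;.
  \]
  Thus $Z_k$ is weakly compact in $\ell^2$, and $F(Z_k)$ is closed.
  Let $k$ be the least index for which
  $\{x\in Z_k:\norm{Fx-y^\delta}\le\delta\}$ is non-empty, and let
  $\Gamma_\delta(y^\delta)$ be an element of this set with least $\ell^2$ norm.
  If there is no such index, we set $\Gamma_\delta(y^\delta):=0$.

  Given $y\in F(\ell^1)$, let $k_0$ be the least index with
  $\norm{x^\dagger(y)}_1\le k_0$. Then $x^\dagger(y)\in Z_{k_0}$, whereas $y$
  has positive distance from $F(Z_k)$ for $k<k_0$.
  For small $\delta$ the method therefore uses the index $k_0$, and
  $\norm{\Gamma_\delta(y^\delta)}_2\le\norm{x^\dagger(y)}_2$.
  Every weak cluster point lies in $Z_{k_0}$ and solves $Fx=y$, so it has least
  $\ell^1$ norm among the solutions. By the bound on the $\ell^2$ norms, it
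  equals $x^\dagger(y)$, and the convergence is strong.
\end{proof}

\section{Conclusion}

We have seen that the passage to subsequences in the convergence theory of
total variation regularisation, and the disappearance of the lower order terms
from the limit of multi-parameter regularisation, are not artefacts of the
proofs. For operators with a finite dimensional kernel containing a non-zero
Lipschitz function, and for the inpainting of a square, no method can select a
solution of minimal total variation for all data.
In the first case the failure occurs already for Lipschitz solutions, while
solvability in $W^{s,1}$ for any $s>1$ allows selection with two parameters.

Some cases remain undecided. If $d\ge2$ and $\dim N\ge2$, then
Theorem~\ref{th:main} in general provides only a segment of cluster points,
and we do not know whether they can always be made to fill $\cM(y)$.
We also have not treated finite dimensional kernels whose non-zero elements of
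bounded variation all have a singular derivative part.
For infinite dimensional kernels both alternatives occur, as inpainting and
operators of finite rank show, and a criterion that separates them is still
missing.

\begin{thebibliography}{99}

\bibitem{AcaVog94}
R.~Acar and C.~R. Vogel.
Analysis of bounded variation penalty methods for ill-posed problems.
\emph{Inverse Problems}, 10(6):1217--1229, 1994.

\bibitem{AmbFusPal00}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{Att96}
H.~Attouch.
Viscosity solutions of minimization problems.
\emph{SIAM J. Optim.}, 6(3):769--806, 1996.

\bibitem{Cab05}
A.~Cabot.
Proximal point algorithm controlled by a slowly vanishing term: applications
to hierarchical minimization.
\emph{SIAM J. Optim.}, 15(2):555--572, 2005.

\bibitem{ChaShe02}
T.~F. Chan and J.~Shen.
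Mathematical models for local nontexture inpaintings.
\emph{SIAM J. Appl. Math.}, 62(3):1019--1043, 2002.

\bibitem{Gra11}
M.~Grasmair.
Multi-parameter Tikhonov regularisation in topological spaces.
arXiv:1109.0364, 2011.

\bibitem{HofKalPoeSch07}
B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl, and O.~Scherzer.
A convergence rates result for Tikhonov regularization in Banach spaces with
non-smooth operators.
\emph{Inverse Problems}, 23(3):987--1010, 2007.

\bibitem{ItoJinTak11}
K.~Ito, B.~Jin, and T.~Takeuchi.
Multi-parameter Tikhonov regularization.
arXiv:1102.1173, 2011.

\bibitem{JinLorSch09}
B.~Jin, D.~A. Lorenz, and S.~Schiffler.
Elastic-net regularization: error estimates and active set methods.
arXiv:0905.0796, 2009.

\bibitem{LazWulMor69}
A.~J. Lazar, D.~E. Wulbert, and P.~D. Morris.
Continuous selections for metric projections.
\emph{J. Funct. Anal.}, 3:193--216, 1969.

\bibitem{Lya40}
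A.~A. Lyapunov.
Sur les fonctions-vecteurs compl\`etement additives.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 4:465--478, 1940.

\bibitem{MazRosSeg14}
J.~M. Maz\'on, J.~D. Rossi, and S.~Segura de Le\'on.
Functions of least gradient and $1$-harmonic functions.
\emph{Indiana Univ. Math. J.}, 63(4):1067--1084, 2014.

\bibitem{MelNeu26}
O.~Melnyk and S.~Neumayer.
Data-driven regularization for inverse problems.
arXiv:2610.40048, 2026.

\bibitem{ShaKunMar21}
A.~Shafiei, V.~Kungurtsev, and J.~Marecek.
Trilevel and multilevel optimization using monotone operator theory.
arXiv:2105.09407, 2021.

\bibitem{Vin71}
V.~A. Vinokurov.
The notion of regularizability for discontinuous mappings.
\emph{Zh. Vychisl. Mat. Mat. Fiz.}, 11(5):1097--1112, 1971.

\end{thebibliography}

\end{document}
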